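# A Fourth-Root Law for Offline Reinforcement Learning under Feature Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline Reinforcement Learning (RL) in a linear MDP is possible as soon as the data cover the *mean* feature vector of a good policy. Gabbianelli, Neu, Okolo and Papini measure this coverage by a ratio $C\ge1$, prove a sample complexity of order $C^2\varepsilon^{-4}$, and name $C\varepsilon^{-2}$ as the goal. Later work reached the rate $\varepsilon^{-2}$, but with a coefficient that does not vanish as the data approach the comparator, that is, as $C\to1$. Tabular theory suggests an error of order $\sqrt{(C-1)/n}$ in this regime. We show that this is false under feature coverage: the correct order is $(C-1)^{1/4}/\sqrt n$. With $d$ features, effective horizon $H$ and small $\varepsilon$, the minimax sample complexity is
$$\widetilde\Theta\left(\frac{d}{\varepsilon^2}\Big(H\sqrt{C-1}+H^2(C-1)\Big)\right).$$
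The lower bound holds with two actions, even if the rewards, the behavior policy and the feature covariance are known. A tuning-free estimator matches it without this knowledge. Both bounds extend to average-reward MDPs, the upper one under a mixing condition.

## 1 Introduction

In offline RL, a learner must compete with a comparator policy using only transitions logged by a behavior policy. Guarantees therefore depend on a coverage ratio between the two. In linear MDPs, it suffices to control
$$C=\|\lambda^{\pi^*}\|_{\Lambda^{-1}}^2,$$
where $\lambda^{\pi^*}$ is the mean feature vector of the comparator and $\Lambda$ is the feature covariance of the data. This notion appears in Zanette et al. [14] for finite horizons. Gabbianelli et al. [4] brought it to infinite horizons, where it is their $C_{\varphi,1/2}$. Their rate $\varepsilon^{-4}$ was improved to $\varepsilon^{-2}$ by Hong and Tewari [7] and by Neu and Okolo [10].

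The ratio equals one when the behavior policy is the comparator, so the actual mismatch is $C-1$. For tabular problems and the sup-norm ratio $C_\infty=\|\mu^{\pi^*}/\mu_B\|_\infty$, Rashidinejad et al. [12] showed that this distinction matters. The minimax error in contextual bandits is of order $\sqrt{(C_\infty-1)/n}+1/n$, and they conjectured the same dependence for MDPs. The guarantees above for linear MDPs show no such improvement (Table 1). This leads to our question:

*What is the optimal dependence on the feature coverage ratio over its whole range $C>1$?*

| Result | Setting | Type | Sample complexity |
|---|---|---|---|
| Rashidinejad et al. [12] | tabular | lower | $\lvert\mathcal X\rvert H(C_\infty-1)/\varepsilon^2$ |
| Gabbianelli et al. [4] | linear, $\Lambda$ known | upper | $d^3H^4C^2/\varepsilon^4$ |
| Neu and Okolo [10] | linear, empirical $C$ | upper | $d^2H^2C^2/\varepsilon^2$ |
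| **This paper** | linear, $\Lambda$ known or not | **both** | $d\big(H\sqrt{C-1}+H^2(C-1)\big)/\varepsilon^2$ |

*Table 1: Leading terms for normalized returns, omitting logarithms.*

We answer the question with matching bounds. The main finding is the term $\sqrt{C-1}$, which exceeds the tabular prediction by an unbounded factor as $C\to1$.

This term comes from cancellation. An optimal policy may use features that are essentially absent from the data, provided they average to zero. Whether they do depends on the frequencies of the states, and we construct MDPs in which these frequencies are the only usable evidence about the optimal action. For the upper bound, we center the Lagrangian of [4] at the behavior policy and extract a policy whose flow error has small *bias*, even though its fluctuations can remain of order $n^{-1/2}$.

**Notation.** We write $\|w\|_M^2=w^\top Mw$, use $\succeq$ for the positive semidefinite order, and denote total variation distance by $\mathrm{TV}$. The derivative with respect to $\theta$ in direction $y$ is $\partial_y$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

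## 2 Preliminaries

We consider an MDP with finite state and action spaces $\mathcal X,\mathcal A$, transition matrix $P$, deterministic rewards $r\in[0,1]$, initial distribution $\nu_0$ and discount factor $\gamma$. Let $H=1/(1-\gamma)$. A stationary policy $\pi$ has value functions $v^\pi,q^\pi\in[0,H]$, normalized occupancy measures $\nu^\pi,\mu^\pi$, and return $\rho(\pi)=\langle\mu^\pi,r\rangle$. These satisfy
$$q^\pi=r+\gamma Pv^\pi,\qquad \nu^\pi=(1-\gamma)\nu_0+\gamma P^\top\mu^\pi. \tag{1}$$

The MDP is *linear* if $P=\Phi\Psi$ and $r=\Phi\omega$, where the rows $\varphi(x,a)\in\mathbb R^d$ of $\Phi$ are known. Write $q_\theta=\Phi\theta$ and $\lambda^\pi=\Phi^\top\mu^\pi$. Every function $Ph$ is linear in the features. Hence so are the constants and every $q^\pi=q_{\theta^\pi}$.

The data follow the model of [4]. We observe $n$ independent copies of $W=(X^0,X,A,R,X')$, where $X^0\sim\nu_0$ and, independently,
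$$(X,A)\sim\mu_B,\qquad R=r(X,A),\qquad X'\sim P(\cdot|X,A).$$
Here $\mu_B$ is the occupancy measure of a behavior policy $\pi_B$, and $\lambda_B=\Phi^\top\mu_B$.

We use $\mathsf E$ for expectation over one fresh observation, $\mathsf E_*$ for expectation over $(X,A)\sim\mu^{\pi^*}$, and $\mathbb E$ for expectation over the dataset and the learner. We assume that $\Lambda=\mathsf E[\varphi\varphi^\top]$ is invertible.

**Definition 2.1.** The feature coverage ratio of $\pi$ is $C(\pi)=\|\lambda^\pi\|^2_{\Lambda^{-1}}$. Its feature mismatch and state-action mismatch are
$$\chi(\pi)=\|\lambda^\pi-\lambda_B\|_{\Lambda^{-1}},\qquad \chi_{\rm sa}(\pi)=\Big(\sum_{x,a}\frac{(\mu^\pi(x,a)-\mu_B(x,a))^2}{\mu_B(x,a)}\Big)^{1/2}\in[0,\infty].$$

The two mismatches coincide for tabular (one-hot) features.

**Lemma 2.2.** Fix $\pi^*$, and let $\chi=\chi(\pi^*)$ and $u^*=\Phi\Lambda^{-1}(\lambda^{\pi^*}-\lambda_B)$. Then $\mathsf E[(u^*)^2]=\chi^2=C(\pi^*)-1$. For all $\theta$ and $h:\mathcal X\to\mathbb R$,
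$$\mathsf E[u^*q_\theta]=(\mathsf E_*-\mathsf E)q_\theta,\qquad \gamma\,\mathsf E[u^*h(X')]=(\mathsf E_*-\mathsf E)h(X), \tag{2}$$
$$|(\mathsf E_*-\mathsf E)h(X)|\le\chi\sqrt{\mathsf E[h(X)^2]}. \tag{3}$$
Moreover, $|\rho(\pi^*)-\rho(\pi_B)|\le\chi\le\chi_{\rm sa}(\pi^*)$.

*Proof.* Choose $\varrho$ with $\Phi\varrho=\mathbf 1$. Then $\lambda_B=\Lambda\varrho$, and $\langle\varrho,\lambda^\pi\rangle=1$ for every $\pi$. Expanding the square gives $\chi^2=C(\pi^*)-1$.

The second moment of $u^*$ and the first identity in (2) follow from the definition of $\Lambda$. Applying that identity to $Ph$ and using (1) gives the second. Inequality (3) follows from Cauchy–Schwarz and $\gamma\mathsf E[h(X')^2]\le\mathsf E[h(X)^2]$. For the last claim, apply (2) to $q_\theta=r$ and to $q_\theta=u^*$, and use Cauchy–Schwarz. ∎

## 3 Algorithm and Main Results

We first describe the estimator that matches our lower bound. By (1), every policy $\pi$ and weight function $u$ satisfy
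$$\rho(\pi)-\rho(\pi_B)=\mathsf E\big[v^\pi(X)-q^\pi(X,A)\big]+\mathsf E\big[u(X,A)\big(R+\gamma v^\pi(X')-q^\pi(X,A)\big)\big], \tag{4}$$
where the second expectation is zero. This is the reparametrized Lagrangian of [4, 9] with weights $1+u$. Its first term is the relative objective used in [2, 8].

For $u=u^*$, the sampling noise of the second term is proportional to $\chi$. The noise of the first is not, so we will control its bias by a stability argument.

**Randomized greedy policies.** Equip $\mathbb R^d$ with the norm $\|\theta\|=\max_{x,a}|q_\theta(x,a)|$, with unit ball $\mathbb B$ and unit sphere $\mathbb S$. Let $a_\theta(x)$ be the first action maximizing $q_\theta(x,\cdot)$, and define
$$v_\theta(x)=\max_aq_\theta(x,a),\qquad v_{\theta,\pi}(x)=\sum_a\pi(a|x)q_\theta(x,a),$$
$$\ell_\theta=v_\theta(X)-q_\theta(X,A),\qquad \ell_{\theta,\pi}=v_\theta(X)-v_{\theta,\pi}(X).$$
Both gaps lie in $[0,2\|\theta\|]$ and are $2$-Lipschitz in $\theta$.

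Call $N:\mathbb R^d\to\mathbb R$ a *gauge* if it is Lipschitz, positively homogeneous, and positive away from the origin. It need not be convex. Let $p_N$ be the distribution with density proportional to $e^{-N}$, and set
$$\pi_N(a|x)=p_N\{\theta:a_\theta(x)=a\}.$$
Let $Q_N$ be the law of $\theta/\|\theta\|$ under $p_N$, and let $Q_0=Q_{\|\cdot\|}$.

Set $m=\lfloor n/2\rfloor$ and $\kappa=10d\log(m)/m$. Let $\Pi_0$ consist of the policies $\pi(a|x)=Q\{\theta:a_\theta(x)=a\}$, where $Q$ is a probability measure on $\mathbb S$ with $dQ/dQ_0\le m^{2d}$. There are finitely many greedy policies, so $\Pi_0$ is a convex polytope.

**The objective.** Let $\mathsf E_1,\mathsf E_2$ be the empirical means over two disjoint batches of $m$ observations, and write $\|u\|_m=(\mathsf E_1u^2)^{1/2}$. A *candidate* is a triple $z=(u,\pi,\sigma)$, where $u$ is linear in the features, $\|u\|_m\le m$, $\pi\in\Pi_0$ and $\sigma\in[\kappa,1]$. With $h_\theta=(1-\sigma)v_{\theta,\pi}+\sigma v_\theta$, define the following functions of $W$:
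$$
\begin{aligned}
f_\theta&=h_\theta(X)-q_\theta(X,A)=\ell_\theta-(1-\sigma)\ell_{\theta,\pi},\\
F_\theta&=\ell_\theta+\ell_{\theta,\pi},\\
g_\theta&=u(X,A)\big(\gamma h_\theta(X')-q_\theta(X,A)\big).
\end{aligned}
$$
Note that $|f_\theta|\le\min\{F_\theta,2\|\theta\|\}$. The slack and the score of $z$ are
$$\eta(z)=\max_{\theta\in\mathbb B}\mathsf E_1\Big[\frac\sigma8F_\theta-f_\theta-g_\theta\Big]+\frac{400\kappa}{\sigma},\qquad J(z)=\mathsf E_1[uR]-7H\sqrt\kappa\,\|u\|_m-H\eta(z).$$
The score is continuous and depends on $u$ only through its values on the first batch, so it has a maximizer.

> **Algorithm 1: Centered primal-dual estimator** (if $\kappa>1$, return any policy)
>
> 1. On the first batch, find a candidate $\hat z=(u,\pi,\sigma)$ maximizing $J$.
> 2. For this candidate, set $N(\theta)=\mathsf E_2f_\theta+\mathsf E_1g_\theta+\eta(\hat z)\|\theta\|$.
> 3. For each observation $W_i$ of the second batch, set $N_i(\theta)=N(\theta)-f_\theta(W_i)/m$. Let $\hat\pi_i=(1-\sigma)\pi+\sigma\pi_{N_i}$ if $N_i$ is a gauge, and $\hat\pi_i=\pi$ otherwise.
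> 4. Return $\pi_{\rm out}=\hat\pi_I$ for a uniformly random index $I$.

### 3.1 Main results

**Theorem 3.1 (Lower bound).** Let $d\ge5$, $\gamma\in[1/2,1)$, $\chi>0$ and $n\ge1$. For every learner, there is a $d$-dimensional linear MDP with two actions, and a behavior policy, such that an optimal policy satisfies $C(\pi^*)\le1+\chi^2$ and
$$\mathbb E[\rho(\pi^*)-\rho(\pi_{\rm out})]\ge2^{-11}\min\left\{1,\ \chi,\ \sqrt{\frac{d\,(H\chi+H^2\chi^2)}{n}}\right\}.$$
This holds even if the learner is given $r,\nu_0,\pi_B$ and $\Lambda$. The instances satisfy the usual normalization $\|\varphi\|_2\le1$, $\|\omega\|_2\le1$ and $\|\Psi h\|_2\le\sqrt d\,\|h\|_\infty$.

The cap at $\chi$ is necessary: by Lemma 2.2, a learner who knows $\pi_B$ loses at most $\chi$ by returning it.

**Theorem 3.2 (Upper bound).** There is a universal constant $c_1$ such that, for $n\ge4$, every linear MDP and every comparator $\pi^*$, Algorithm 1 satisfies
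$$\mathbb E[\rho(\pi^*)-\rho(\pi_{\rm out})]\le c_1\Big(\sqrt{\kappa\,(H\chi+H^2\chi^2)}+H^2\kappa\Big),\qquad \chi=\sqrt{C(\pi^*)-1}, \tag{5}$$
and also
$$\mathbb E[\rho(\pi^*)-\rho(\pi_{\rm out})]\le c_1\big(H\chi_{\rm sa}(\pi^*)\sqrt\kappa+H^2\kappa\big). \tag{6}$$

**Corollary 3.3.** Let $d\ge5$, $\gamma\in[1/2,1)$, $C=1+\chi^2>1$ and $\varepsilon<2^{-11}\min\{1,\chi\}$. If $\varepsilon\le\chi/H+\chi^2$, the minimax sample complexity over instances whose optimal policy has ratio at most $C$ is
$$\widetilde\Theta\left(\frac{d}{\varepsilon^2}\Big(H\sqrt{C-1}+H^2(C-1)\Big)\right).$$
For fixed $\gamma$, the condition $\varepsilon\le\chi/H+\chi^2$ can be dropped.

Indeed, the last term of (5) requires only $\widetilde O(dH^2/\varepsilon)$ samples, and this is dominated in both cases.

For tabular features, (6) has leading term $H\sqrt{\kappa(C-1)}$. The same ratio thus enters the error with exponent $1/2$ in tabular MDPs, and with exponent $1/4$ in linear MDPs when $C-1\le H^{-2}$.

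## 4 Analysis

This section presents the construction behind the fourth root and derives both theorems. The supporting lemmas are proved in the appendix.

### 4.1 The lower bound

Write $\bar\chi=\min\{1,\chi\}$. We use two families of instances, each indexed by $s\in\{\pm1\}^k$. Let $I_j=\mathbb 1\{s_j=1\}$. Both families have the following structure.

- The actions are $0$ and $1$. The behavior policy always plays $0$.
- The standard basis of $\mathbb R^d$ includes vectors named $e_0,e_+,e_-,e_1,\dots,e_k$, and $\omega=e_+$.
- The initial state $x_0$ has feature $e_0$, and two states $x_\pm$ have features $e_\pm$, under both actions.
- Row $e_\pm$ of $\Psi$ is the point mass $\mathbb 1_{x_\pm}$. Row $e_j$ is $\frac{s_j}2(\mathbb 1_{x_+}-\mathbb 1_{x_-})$. Row $e_0$ is a distribution specified in each family.

Thus $x_+$ and $x_-$ are absorbing, with values $H$ and $0$. An action with feature
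$$w_j(\alpha,b)=\tfrac{1+\alpha}2e_++\tfrac{1-\alpha}2e_-+b\,e_j$$
moves to $x_+$ with probability $(1+\alpha+s_jb)/2$, and otherwise to $x_-$. Its value is
$$\tfrac H2(1+\alpha+\gamma s_jb). \tag{7}$$

Each family has states $Y_1,\dots,Y_k$, and the optimal action at $Y_j$ is $I_j$. We use Assouad's argument [13] in the following form.

**Lemma 4.1.** Suppose that all instances give the learner the same side information, and that
$$\rho(\pi^*)-\rho(\pi)\ge\tau\sum_j\pi(1-I_j|Y_j)\quad\text{for all }\pi.$$
Suppose also that, for any two instances differing in one sign, the laws of $W$ have KL divergence at most $1/(2n)$ in some order. Then every learner has expected suboptimality at least $k\tau/4$ on some instance.

*Proof.* By Pinsker's inequality, the datasets of two instances differing only in $s_j$ are within total variation $1/2$. The expected probabilities of the wrong action at $Y_j$ therefore sum to at least $1/2$ over the two instances. Average over $s$ and sum over $j$. ∎

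We also use two elementary facts. First, $\mathrm{KL}(Q\|Q')\le\sum(Q-Q')^2/Q'$. Second, if $\Lambda\succeq D\succeq0$ with $D$ diagonal, then $\|w\|^2_{\Lambda^{-1}}\le\sum_iw_i^2/D_{ii}$, with $0/0=0$.

**Lemma 4.2 (Cancellation).** With $k=d-3$, there is a family as in Theorem 3.1 on which every learner has worst-case expected suboptimality at least $\frac1{512}\min\{\bar\chi,\sqrt{Hk\bar\chi/n}\}$.

*Proof.* Set
$$p=\frac{\bar\chi}{4k},\qquad\delta=\min\Big\{p,\sqrt{\frac{Hp}{4n}}\Big\},\qquad0<\zeta\le\frac{\delta^2}{2p}.$$
For each $j$, the initial state leads to five further states.

| State | Probability from $x_0$ | Feature of action 0 | Feature of action 1 |
|---|---|---|---|
| $U_j^+$ | $p-I_j\delta/2$ | $w_j(0,0)$ | $w_j(\frac14,\frac14)$ |
| $U_j^-$ | $p+I_j\delta/2$ | $w_j(0,0)$ | $w_j(\frac14,-\frac14)$ |
| $Y_j$ | $\delta$ | $w_j(0,0)$ | $w_j(0,\frac14)$ |
| $Z_j^\pm$ | $\zeta$ each | $w_j(0,\pm\frac14)$ | $w_j(0,\pm\frac14)$ |

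These probabilities sum to at most $4kp\le1$. The remainder is split equally between $x_+$ and $x_-$. The normalization conditions hold by inspection.

The states $Z_j^\pm$ serve only to make $\Lambda$ invertible. Under $\pi_B$, the states $U_j^\pm$ have the same feature, and the effects of $Z_j^+$ and $Z_j^-$ on the occupancy of $x_\pm$ cancel. Hence $\Lambda$ and the occupancies of $x_\pm$ do not depend on $s$.

*Coverage.* By (7), an optimal policy plays $1$ at $U_j^\pm$ and $I_j$ at $Y_j$. The $e_j$-coordinate of $\lambda^{\pi^*}-\lambda_B$ is therefore
$$\frac{\gamma}{4H}\Big[(p-I_j\delta/2)-(p+I_j\delta/2)+I_j\delta\Big]=0. \tag{8}$$
The $e_0$-coordinate also vanishes, and $\langle\varphi,e_0+e_++e_-\rangle=1$ everywhere. It follows that
$$\lambda^{\pi^*}-\lambda_B=t(e_+-e_-),\qquad t=\rho(\pi^*)-\rho(\pi_B)=\gamma kp/4,$$
where the value of $t$ comes from (7) and (8). Since $\Lambda\succeq\frac{\gamma^2}2(e_+e_+^\top+e_-e_-^\top)$, we get $\chi(\pi^*)\le2t/\gamma\le\chi$.

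*Information.* Change $s_j$ from $-1$ to $1$, and bound the KL divergence of the new law of $W$ from the old one. Three kinds of observations contribute.

- Those with $X=x_0$ and $X'\in\{U_j^\pm\}$ contribute $\delta^2/(2Hp)$.
- Those with $X\in\{U_j^\pm\}$ contribute $\gamma\delta^2/(2Hp)$.
- Those with $X\in\{Z_j^\pm\}$ contribute $8\gamma\zeta/(15H)$.

The total is at most $2\delta^2/(Hp)\le1/(2n)$.

*Loss.* Under every policy, $Y_j$ has occupancy $\gamma\delta/H$, and the action gap there is $\gamma H/8$. By the performance difference identity, Lemma 4.1 applies with $\tau=\delta/32$. Finally, $k\delta=\frac14\min\{\bar\chi,\sqrt{Hk\bar\chi/n}\}$. ∎

The construction explains the exponent. The optimal policy departs from $\pi_B$ with probability of order $\chi$, but by (8) this raises $C$ by only $O(\chi^2)$. The learner must still estimate probabilities of order $\chi$, and their standard error scales as $\sqrt\chi=(C-1)^{1/4}$.

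The other term comes from a more conventional family, given in Appendix A.

**Lemma 4.3.** With $k=d-4$, there is a family as in Theorem 3.1 on which every learner has worst-case expected suboptimality at least $\frac1{288}\min\{\bar\chi,H\chi\sqrt{k/n}\}$.

**Proof of Theorem 3.1.** Take the larger of the two bounds, and use $k\ge d/5$ and $\max\{H\bar\chi,H^2\chi^2\}\ge(H\chi+H^2\chi^2)/2$. ∎

### 4.2 The upper bound

We may assume $\kappa\le1$, which implies $m\ge36$. The first lemma collects the concentration bounds.

**Lemma 4.4.** There is an event $\mathcal E$ of probability at least $1-2/m$ on which the following hold for all candidates $(u,\pi,\sigma)$, all $\theta\in\mathbb B$, $b\in[0,1]$ and $j\in\{1,2\}$:
$$\big|(\mathsf E_j-\mathsf E)(f_\theta-b\sigma F_\theta)\big|\le\frac\sigma{32}\mathsf EF_\theta+\frac{192\kappa}\sigma, \tag{9}$$
$$\big|\mathsf E_1\big[u\,\big(v_{\theta,\pi}(X')-Pv_{\theta,\pi}(X,A)\big)\big]\big|\le7\sqrt\kappa\,\|u\|_m. \tag{10}$$

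Define
$$G(\pi,W)=v^\pi(X)-q^\pi(X,A),\qquad S=\frac1m\sum_iG(\hat\pi_i,W_i).$$
Since $\hat\pi_i$ does not depend on $W_i$, identity (4) gives
$$\mathbb ES=\mathbb E\rho(\pi_{\rm out})-\rho(\pi_B). \tag{11}$$
The second lemma shows that the score certifies this quantity.

**Lemma 4.5.** On $\mathcal E$, we have $S\ge J(\hat z)-64H^2d/m$.

The third supplies a candidate with small slack, by moving the comparator's weights slightly toward the behavior policy.

**Lemma 4.6.** There is $\pi^\circ\in\Pi_0$, not depending on the data, such that for all $\sigma\in(0,1]$ and $\theta\in\mathbb B$, the triple $((1-\sigma/2)u^*,\pi^\circ,\sigma)$ satisfies
$$\mathsf E[f_\theta+g_\theta]\ge\frac\sigma4\mathsf EF_\theta-2\sigma\chi^2-\frac1m.$$
The triple $(u^*,\pi^\circ,\sigma)$ satisfies the same inequality with $\chi_{\rm sa}=\chi_{\rm sa}(\pi^*)$ in place of $\chi$.

**Proof of Theorem 3.2.** For (5), we may assume $\kappa(H\chi+H^2\chi^2)\le1$. Choose
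$$\sigma=\min\Big\{1,\sqrt{H\kappa/(\chi+H\chi^2)}\Big\}\in[\kappa,1],$$
and let $z^*=(u,\pi^\circ,\sigma)$ with $u=(1-\sigma/2)u^*$. Since $\chi^2\le m$, Markov's inequality shows that $z^*$ is a candidate with probability at least $1-1/m$. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$.

Set $T=\sup_{\theta\in\mathbb B}|(\mathsf E_1-\mathsf E)g_\theta|$ for this fixed triple. On $\mathcal E'$, Lemma 4.6 and (9) with $b=1/8$ give
$$\eta(z^*)\le2\sigma\chi^2+593\kappa/\sigma+T.$$
By Lemma 2.2, $\mathsf E[uR]\ge\rho(\pi^*)-\rho(\pi_B)-\sigma\chi/2$. Combining these bounds with Lemma 4.5 and $J(\hat z)\ge J(z^*)$, we obtain on $\mathcal E'$
$$
\begin{aligned}
\rho(\pi^*)-\rho(\pi_B)-S\le{}&\frac{\sigma\chi}2+2H\sigma\chi^2+\frac{593H\kappa}\sigma+\frac{64H^2d}m\\
&+|(\mathsf E_1-\mathsf E)[uR]|+7H\sqrt\kappa\,\|u\|_m+HT.
\end{aligned}\tag{12}
$$

We have $\mathbb E|(\mathsf E_1-\mathsf E)[uR]|\le\chi/\sqrt m$ and $\mathbb E\|u\|_m\le\chi$. On $\mathbb B$, the function $g_\theta$ is bounded by $2|u|$ and is $2|u|$-Lipschitz in $\theta$. Take a $1/m$-net of $\mathbb B$ with at most $(3m)^d$ points. Symmetrization and the maximal inequality for finitely many Rademacher sums give
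$$\mathbb ET\le4\chi\sqrt{\frac{2\log(2(3m)^d)}m}+\frac{4\chi}m\le5\chi\sqrt\kappa.$$

Outside $\mathcal E'$, which has probability at most $3/m$, the left side of (12) is at most $1+H$. The right side is always nonnegative. Taking expectations and using (11),
$$\mathbb E[\rho(\pi^*)-\rho(\pi_{\rm out})]=O\Big(\sigma(\chi+H\chi^2)+\frac{H\kappa}\sigma+H\chi\sqrt\kappa+H^2\kappa\Big).$$
Our choice of $\sigma$ yields (5).

For (6), assume $H\chi_{\rm sa}\sqrt\kappa\le1$ and repeat the argument with $u=u^*$ and $\sigma=\min\{1,\sqrt\kappa/\chi_{\rm sa}\}$. The term $\sigma\chi/2$ disappears from (12), and every other $\chi$ is replaced by $\chi_{\rm sa}\ge\chi$. ∎

## 5 Extension to Average-Reward MDPs

Now let $\rho(\pi)$ be the average reward and $\mu^\pi$ the stationary state-action distribution. As in [4], the data are independent transitions drawn from $\mu_B$. Definition 2.1 is unchanged.

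**Assumption 5.1.** There is a known $H\ge2$ with the following property. For every policy $\pi$, with state transition matrix $P^\pi$, and every $h:\mathcal X\to[0,1]$, the equation $v=h-\bar h\mathbf 1+P^\pi v$ has a solution with $\bar h\in\mathbb R$ and $\max v-\min v\le H$.

**Theorem 5.2.** Theorems 3.1 and 3.2 hold for average-reward linear MDPs satisfying Assumption 5.1. For the upper bound, run Algorithm 1 with this $H$, with $\gamma=1$ in $g_\theta$, and with $|\mathsf E_1u|$ subtracted from the score.

The proof is in Appendix C. The span condition of [4] concerns only the actual reward, so it is weaker than Assumption 5.1. Our lower bound therefore applies to their class, with span bound of order $H$. We do not claim the upper bound for that larger class.

## 6 Discussion and Final Remarks

We first compare with the goal stated in [4]. The sample complexity $C\varepsilon^{-2}$ is optimal when $C$ is bounded away from one. Near one it can be improved, but only to $\sqrt{C-1}\,\varepsilon^{-2}$. In the range of Corollary 3.3, knowing $\Lambda$ or $\pi_B$ saves at most logarithmic factors.

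Our lower bound does not contradict the tabular conjecture of Rashidinejad et al. [12]. Since $\chi_{\rm sa}^2\le C_\infty-1$, bound (6) attains their conjectured dependence on $n$ and $C_\infty$ in our data model, although with a different algorithm. What fails is the analogous statement for mean features.

In Lemma 4.2, the probability $\zeta$ can be arbitrarily small. The observed outcomes of actions then say essentially nothing about $s_j$. The optimal action at $Y_j$ can be learned only because the optimal policy is promised to be covered, which ties $s_j$ to the frequencies of $U_j^\pm$.

Several ingredients have precedents. Lemma 4.3 follows the hypercube approach of Zanette et al. [14]. Quadratic horizon costs under function approximation also appear in Duan et al. [3] for evaluation, and in Xi and Xie [15] under concentrability. Rajaraman et al. [11] showed that unbiased imitation of a tabular stochastic expert gives fast rates in expectation. Our sampling distribution resembles the $K$-norm mechanism of Hardt and Talwar [6]. Randomly perturbed greedy policies were used by Golowich and Moitra [5], and the leave-one-out argument is a form of algorithmic stability [1].

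Three limitations remain. Algorithm 1 is a statistical benchmark, and we do not know an efficient implementation. Its guarantee is in expectation, as in [4], although Markov's inequality gives a constant-probability bound when $\pi^*$ is optimal. Finally, we have not determined the optimal power of $H$ in the lower-order term $H^2\kappa$.

## References

[1] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[2] C.-A. Cheng, T. Xie, N. Jiang and A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. *ICML*, 2022.

[3] Y. Duan, Z. Jia and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.

[4] G. Gabbianelli, G. Neu, N. Okolo and M. Papini. Offline primal-dual reinforcement learning for linear MDPs. arXiv:2305.12944, 2023.

[5] N. Golowich and A. Moitra. The role of inherent Bellman error in offline reinforcement learning with linear function approximation. *RLC*, 2024.

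[6] M. Hardt and K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

[7] K. Hong and A. Tewari. A primal-dual algorithm for offline constrained reinforcement learning with linear MDPs. arXiv:2402.04493, 2024.

[8] A. Moulin, G. Neu and L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. arXiv:2505.19946, 2025.

[9] O. Nachum and B. Dai. Reinforcement learning via Fenchel–Rockafellar duality. arXiv:2001.01866, 2020.

[10] G. Neu and N. Okolo. Offline RL via feature-occupancy gradient ascent. arXiv:2405.13755, 2024.

[11] N. Rajaraman, L. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

[12] P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell. Bridging offline reinforcement learning and imitation learning: A tale of pessimism. arXiv:2103.12021, 2021.

[13] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

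[14] A. Zanette, M. Wainwright and E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*, 2021.

[15] S. Xi and T. Xie. Closing the horizon gaps in sample-efficient offline reinforcement learning with function approximation. arXiv:2612.22753, 2026.

# Supplementary Material

## A Missing Proof for the Lower Bound

**Proof of Lemma 4.3.** Set
$$\delta=\tfrac13\min\{1,\sqrt{kH/n}\},\qquad\Delta=\min\{\bar\chi,\chi\delta\sqrt H\}.$$
Call the remaining basis vector $e_Y$, and let its row of $\Psi$ be uniform on $\{Y_1,\dots,Y_k\}$. From $x_0$, each $Y_j$ has probability $1/(2k)$, and each of the states $Z_j^\pm$ has probability $1/(4k)$. The features are
$$\varphi(Z_j^\pm,a)=w_j(0,\pm\delta),\qquad\varphi(Y_j,a)=\gamma e_Y+(1-\gamma)\,w_j(0,a\Delta).$$
All transitions are valid, and the normalization conditions hold. As in Lemma 4.2, $\Lambda$ is invertible and does not depend on $s$.

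*Loss.* Under every policy, $Y_j$ has occupancy $\beta/k$, where $\beta=\frac\gamma{2(1+\gamma)}\in[\frac16,\frac14]$. Also, $q^\pi(Y_j,1)-q^\pi(Y_j,0)=\gamma s_j\Delta/2$. So the optimal action is $I_j$, and we may take $\tau=\Delta/(24k)$.

*Coverage.* We have
$$\lambda^{\pi^*}-\lambda_B=t(e_+-e_-)+\frac{\beta\Delta}{kH}\sum_jI_je_j,\qquad 0\le t=\rho(\pi^*)-\rho(\pi_B)\le\frac{\gamma\Delta}8.$$
The states $x_\pm$ and $Z_j^\pm$ give
$$\Lambda\succeq\frac{\gamma^2}4(e_+e_+^\top+e_-e_-^\top)+\frac{\gamma\delta^2}{2kH}\sum_je_je_j^\top.$$
Hence $\chi(\pi^*)^2\le\Delta^2/8+\Delta^2/(4H\delta^2)\le\chi^2$.

*Information.* Flipping $s_j$ affects the law of $W$ only through the transitions out of $Z_j^\pm$. The KL divergence is at most
$$\frac\gamma{2kH}\cdot\frac{4\delta^2}{1-\delta^2}\le\frac{3\delta^2}{kH}\le\frac1{2n}.$$

Lemma 4.1 gives the lower bound $\Delta/96$, and $\Delta\ge\frac13\min\{\bar\chi,H\chi\sqrt{k/n}\}$. ∎

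## B Missing Proofs for the Upper Bound

### B.1 An auxiliary lemma

**Lemma B.1.** For every gauge $N$, vector $y\in\mathbb R^d$ and state $x$,
$$\int\partial_yN\,dp_N=0,\qquad\int\partial_yv_\theta(x)\,dp_N=v_{y,\pi_N}(x),\qquad\frac{dQ_N}{dQ_0}=\frac{N^{-d}}{\int N^{-d}dQ_0}.$$
In particular, $\pi_N\in\Pi_0$ whenever $\max_{\mathbb S}N\le m^2\min_{\mathbb S}N$.

*Proof.* The function $e^{-N}$ is Lipschitz, and both it and its gradient decay exponentially. Integrating its derivative along lines parallel to $y$ gives the first identity. The second holds because $\nabla_\theta v_\theta(x)=\varphi(x,a_\theta(x))$ for almost every $\theta$. The third follows from polar coordinates and
$$\int_0^\infty t^{d-1}e^{-tN(\theta)}dt=(d-1)!\,N(\theta)^{-d}.\qquad∎$$

### B.2 Proof of Lemma 4.4

The unit ball of a normed space of dimension at most $d$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$. Note also that $e^{-m\kappa}=m^{-10d}$.

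*A fixed greedy policy.* Fix $\vartheta\in\mathbb S$, and let $\pi$ be the deterministic policy $a_\vartheta$. For $\theta\in\mathbb B$, the variable $\ell=\ell_{\theta,\pi}$ lies in $[0,2]$, so its variance is at most $2\mathsf E\ell$. By Bernstein's inequality, with probability at least $1-2m^{-10d}$,
$$|(\mathsf E_j-\mathsf E)\ell|\le2\sqrt{\kappa\,\mathsf E\ell}+\tfrac43\kappa.$$
Take a union bound over both batches and a $1/m$-net of $\mathbb B$. The Lipschitz property then gives, for all $\theta\in\mathbb B$ and $\alpha\in(0,1]$,
$$|(\mathsf E_j-\mathsf E)\ell|\le\alpha\,\mathsf E\ell+\frac{7\kappa}{3\alpha}+\frac6m. \tag{13}$$

Next, condition on the state-action pairs of the first batch. For fixed $\theta\in\mathbb B$ and $u$ with $\|u\|_m\le1$, Hoeffding's inequality bounds the left side of (10) by $\sqrt{2\kappa}$, with probability at least $1-2m^{-10d}$. The expression inside the absolute value is bilinear in $(u,\theta)$. Using $1/2$-nets of both unit balls therefore gives the uniform bound
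$$4\sqrt{2\kappa}\,\|u\|_m. \tag{14}$$

Call $\vartheta$ *bad* if (13) or (14) fails. This has probability at most
$$2m^{-10d}\big(2(3m)^d+25^d\big)\le m^{-7d}.$$
The same argument proves (13) for $\ell=\ell_\theta$, with failure probability at most $m^{-7d}$.

*All policies in $\Pi_0$.* By Fubini's theorem and Markov's inequality, the bad directions have $Q_0$-measure at most $m^{1-7d}$, with probability at least $1-1/m$. Let $\mathcal E$ be the event that this holds and that (13) holds for $\ell_\theta$.

On $\mathcal E$, every $Q$ in the definition of $\Pi_0$ gives the bad directions mass at most $1/m$. Integrate (13) and (14) over the good directions, and use the trivial bounds $2$ and $2\|u\|_m$ on the bad ones. This proves (10). Since $8/m\le2\kappa/3$, it also gives
$$|(\mathsf E_j-\mathsf E)\ell|\le\alpha\,\mathsf E\ell+3\kappa/\alpha\qquad\text{for }\ell\in\{\ell_\theta,\ell_{\theta,\pi}\},\ \pi\in\Pi_0.$$
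Finally,
$$f_\theta-b\sigma F_\theta=(1-b\sigma)\ell_\theta-(1-\sigma+b\sigma)\ell_{\theta,\pi},$$
and both coefficients have absolute value at most one. Taking $\alpha=\sigma/32$ proves (9). ∎

### B.3 Proof of Lemma 4.5

Write $\hat z=(u,\pi,\sigma)$ and $\eta=\eta(\hat z)$.

*Step 1: $N$ is a gauge.* Fix $\theta\in\mathbb S$. Applying (9) with $(j,b)=(2,\frac1{16})$ and with $(j,b)=(1,\frac18)$ gives
$$\mathsf E_2\Big[f_\theta-\frac\sigma{16}F_\theta\Big]\ge\mathsf E\Big[f_\theta-\frac{3\sigma}{32}F_\theta\Big]-\frac{192\kappa}\sigma\ge\mathsf E_1\Big[f_\theta-\frac\sigma8F_\theta\Big]-\frac{384\kappa}\sigma.$$
By the definition of $\eta$,
$$N(\theta)\ge\frac\sigma{16}\mathsf E_2F_\theta+16\kappa. \tag{15}$$
In the other direction, $|f_\theta|\le2$, $F_\theta\le4$, $|\mathsf E_1g_\theta|\le2m$ and $\sigma\ge\kappa$. Thus $N(\theta)\le4m+405\le16m$.

Since $\kappa\ge1/m$, Lemma B.1 shows that $\pi_N\in\Pi_0$. By convexity, $\hat\pi=(1-\sigma)\pi+\sigma\pi_N$ also belongs to $\Pi_0$.

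*Step 2: integration by parts.* Fix the data and take $y=\theta^{\hat\pi}$, so that $\|y\|\le H$. By Lemma B.1,
$$\int\partial_yh_\theta(x)\,dp_N=v_{y,\hat\pi}(x)=v^{\hat\pi}(x).$$
Since $\big|\partial_y\|\theta\|\big|\le\|y\|$, the identity $\int\partial_yN\,dp_N=0$ implies
$$\mathsf E_2G(\hat\pi,W)+\mathsf E_1\big[u\,(\gamma v^{\hat\pi}(X')-q^{\hat\pi}(X,A))\big]\ge-H\eta.$$
Substitute $q^{\hat\pi}=r+\gamma Pv^{\hat\pi}$, and apply (10) to the policy $\hat\pi$ and the parameter $y/H$. This yields
$$\mathsf E_2G(\hat\pi,W)\ge J(\hat z). \tag{16}$$

*Step 3: stability.* For $\theta\in\mathbb S$, set $t_i(\theta)=f_\theta(W_i)/(mN(\theta))$, so that $N_i=(1-t_i)N$. By (15),
$$|t_i|\le\frac1{8m\kappa}\le\frac1{2d},\qquad\sum_i|t_i|\le\frac{\mathsf E_2F_\theta}{N(\theta)}\le\frac{16}\sigma.$$
In particular, every $N_i$ is a gauge. By Lemma B.1, $Q_{N_i}$ is obtained by reweighting $Q_N$ with $\xi_i=(1-t_i)^{-d}$ and normalizing. Since $|\xi_i-1|\le2d|t_i|$,
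$$\mathrm{TV}(Q_{N_i},Q_N)\le\frac12\Big|1-\int\xi_i\,dQ_N\Big|+\frac12\int|\xi_i-1|\,dQ_N\le2d\int|t_i|\,dQ_N.$$
Let $D_i=\max_x\mathrm{TV}(\hat\pi_i(\cdot|x),\hat\pi(\cdot|x))$. The two policies differ only in their component of weight $\sigma$, so
$$\sum_iD_i\le\sigma\cdot2d\cdot\frac{16}\sigma=32d.$$

Finally,
$$v^{\hat\pi_i}-v^{\hat\pi}=(I-\gamma P^{\hat\pi_i})^{-1}\sum_a(\hat\pi_i-\hat\pi)(a|\cdot)\,q^{\hat\pi}(\cdot,a).$$
As $q^{\hat\pi}\in[0,H]$, the value functions differ by at most $H^2D_i$, and so do the action-value functions. Hence $|G(\hat\pi_i,W_i)-G(\hat\pi,W_i)|\le2H^2D_i$. Averaging over $i$ and using (16) proves the lemma. ∎

### B.4 Proof of Lemma 4.6

Let $N^\circ(\theta)=\mathsf E_*\ell_\theta+\|\theta\|/m$ and $\pi^\circ=\pi_{N^\circ}$. On $\mathbb S$ we have $1/m\le N^\circ\le3$, so $\pi^\circ\in\Pi_0$. Lemma B.1 gives
$$|\mathsf E_*[v_{y,\pi^\circ}(X)-q_y(X,A)]|\le\|y\|/m\quad\text{for all }y.$$
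Fix $\theta\in\mathbb B$, and abbreviate $\ell=\ell_\theta$ and $\ell^\circ=\ell_{\theta,\pi^\circ}$. Taking $y=\theta$, we get
$$|\mathsf E_*\ell-\mathsf E_*\ell^\circ|\le1/m. \tag{17}$$

For $u=(1-\sigma/2)u^*$, equations (2) and (17) give
$$
\begin{aligned}
\mathsf E[f_\theta+g_\theta]&=\Big(1-\frac\sigma2\Big)\mathsf E_*f_\theta+\frac\sigma2\mathsf Ef_\theta\\
&\ge\sigma\Big(1-\frac\sigma2\Big)\mathsf E_*\ell^\circ+\frac\sigma2\big(\mathsf E\ell-(1-\sigma)\mathsf E\ell^\circ\big)-\frac1m.
\end{aligned}
$$
The function $\ell^\circ$ depends only on the state and lies in $[0,2]$. By (3),
$$\mathsf E_*\ell^\circ\ge\mathsf E\ell^\circ-\chi\sqrt{2\mathsf E\ell^\circ}\ge\tfrac34\mathsf E\ell^\circ-2\chi^2.$$
After substitution, the coefficient of $\mathsf E\ell^\circ$ is $\sigma(\frac14+\frac\sigma8)$ and that of $\mathsf E\ell$ is $\sigma/2$. Both are at least $\sigma/4$, which proves the first claim.

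For $u=u^*$, equations (2) and (17) give
$$\mathsf E[f_\theta+g_\theta]=\mathsf E_*f_\theta=\frac\sigma2\mathsf E_*F_\theta+\Big(1-\frac\sigma2\Big)\mathsf E_*[\ell-\ell^\circ]\ge\frac\sigma2\mathsf E_*F_\theta-\frac1m.$$
Since $0\le F_\theta\le4$, Cauchy–Schwarz gives
$$\mathsf E_*F_\theta\ge\mathsf EF_\theta-2\chi_{\rm sa}\sqrt{\mathsf EF_\theta}\ge\tfrac12\mathsf EF_\theta-2\chi_{\rm sa}^2,$$
which proves the second claim. ∎

## C Analysis for the Average-Reward Setting

**Lower bound.** Take a discounted instance with $\gamma=1-1/H$, and replace $P$ by $\gamma P+(1-\gamma)\mathbf 1\nu_0^\top$. The new MDP is linear in the same features, because they span the constants. In both families the normalization is preserved.

The stationary distribution of each policy is its former discounted occupancy measure. Returns, $\Lambda$ and coverage are therefore unchanged. Discounted value functions solve the equation in Assumption 5.1 and have span at most $H$. An average-reward observation can be simulated from $W$ by replacing $X'$ with $X^0$ with probability $1-\gamma$. Thus Theorem 3.1 transfers.

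**Upper bound.** Under Assumption 5.1, every stationary distribution of $P^\pi$ integrates each $h$ to the same value $\bar h$. The stationary distribution is therefore unique, and solutions $v$ are unique up to constants.

The function $q^\pi=r-\rho(\pi)\mathbf 1+Pv^\pi$ is linear and has span at most $H+1\le2H$. After a shift, we may assume $\|\theta^\pi\|\le H$, and hence $|G|\le2H$. Lemma 2.2, identity (11), and Lemmas 4.4 and 4.6 hold with $\gamma=1$, by stationarity. The remaining argument needs two changes.

First, the Bellman equation in Step 2 of Appendix B.3 produces the extra term $-\rho(\hat\pi)\mathsf E_1u\ge-|\mathsf E_1u|$. The modified score absorbs it. Since $\mathsf Eu^*=0$, this costs the comparator at most $\chi/\sqrt m$ in expectation.

Second, in Step 3, the difference $v^{\hat\pi_i}-v^{\hat\pi}$ solves the equation of Assumption 5.1 for the policy $\hat\pi_i$, with
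$$h=\sum_a(\hat\pi_i-\hat\pi)(a|\cdot)\,q^{\hat\pi}(\cdot,a),\qquad\bar h=\rho(\hat\pi_i)-\rho(\hat\pi).$$
Here $\|h\|_\infty\le2HD_i$. By rescaling, the difference has span at most $4H^2D_i$, and $|\bar h|\le2HD_i$. Hence $G$ changes by at most $6H^2D_i$. Only the constants in the proof of Theorem 3.2 are affected. ∎
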